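# PrivSGP-R: Noise Pooling in Stochastic Gradient Push for Arbitrary Losses, with Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the independent noises added by the $n$ nodes of private stochastic gradient push protect one another when nothing is known about the loss except a gradient bound $G$. The difficulty is that honest nodes evaluate gradients at hidden models, and can thereby relay and amplify a secret. We show that Gaussian noise of standard deviation $\sigma$ limits this amplification to a factor $1+\mathcal O(G/\sigma)$ per hop. With a rotating one-peer schedule (termed PrivSGP-R), each sample is then protected against any one malicious node by the noise of $n^{1-\mathcal O(G/\sigma)}$ nodes, up to lower-order factors. The guarantee needs no smoothness, no convexity and no step-size restriction, and it keeps amplification by sampling. It yields the utility bound $\tilde{\mathcal O}(\sqrt d/(nJ\epsilon))$ of DP-SGD with a trusted server, where $J$ is the number of local samples and $d$ the dimension. We also prove that the exponent $1-\Theta(G/\sigma)$ is correct, and that the usual exponential graph pools the noise of only $\mathcal O(\log n)$ nodes.

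## 1 Introduction

In decentralized learning, $n$ nodes holding $J$ samples each cooperate without a server to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),\qquad f_j(x)=\frac1J\sum_{r=1}^J f_j(x;r).\tag{1}$$

Zhu et al. [2024] make stochastic gradient push [Assran et al., 2019] differentially private (DP) by adding independent Gaussian noise at every node. They call the method PrivSGP, and its variance-reduced version PrivSGP-VR. Their privacy theorem assumes only that gradients have norm at most $G$. For $K$ iterations it prescribes, up to a logarithm, the noise level

$$\sigma_0=\frac{G\sqrt K}{J\epsilon}.\tag{2}$$

At this level every node protects itself alone. A trusted server that released only sums would need just $\sigma_0/\sqrt n$ from each node. This accounts for the factor $\sqrt n$ between the global and per-node utility bounds in their comparison table.

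On the exponential graph of their experiments, however, a node receives only one of the $n$ messages sent in a round, and that message carries the noise of many peers. *Under the bounded-gradient assumption alone, how many nodes' worth of noise protects a sample from another participant?*

If all gradients were fixed in advance, this would be a question in linear algebra. But a neighbor evaluates its gradient at a model that contains the victim's contribution and is hidden from the observer. Without smoothness, a tiny change in that model can change the gradient by $2G$, and the same can happen at every node downstream. One might expect that no pooling survives. We show that almost all of it does. Our contributions are the following.

- **Noise pooling for arbitrary losses.** We change only the order in which peers are contacted. Against $c$ malicious nodes, noise of about $\sigma_0(c/n)^{1/2-12G/\sigma}$ then suffices for all measurable bounded gradients, in every dimension and for every step size. The main tool is a new smoothing lemma for Gaussian differential privacy.
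- **Trusted-server utility.** We obtain the bound $\tilde{\mathcal O}(\sqrt{cd}/(nJ\epsilon))$ for smooth non-convex problems and for non-smooth convex problems. Each node uses one sample and one message per iteration, and shares no secret randomness.
- **Nearly matching lower bounds.** Suitable losses make honest nodes amplify a secret by $n^{\Omega(G/\sigma)}$, so the correction to the exponent is necessary. The factor $\sqrt c$ and the change of schedule are necessary too.

| Work | Observer | Pooling relies on | Pooling obtained |
|---|---|---|---|
| Zhu et al. [2024] | all links | not applicable | none |
| Cyffers and Bellet [2022] | curious node | smooth convex loss, one moving token | $\tilde\Omega(n)$ |
| Cyffers et al. [2022] | curious node | many gossip steps per gradient | on average over pairs |
| Koskela and Kulkarni [2025] | one node's state | inputs not depending on hidden states | $n$, under a spectral condition |
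| Allouah et al. [2024] | all links, curious nodes | correlated noise from shared secrets | order $n$ |
| **PrivSGP-R** | **malicious node** | **bounded gradients** | $n^{1-\Theta(G/\sigma)}$ |

*Table 1: The number of nodes whose noise effectively protects a sample. Lower-order factors are omitted.*

## 2 Related Works

Privacy against participants, rather than against an eavesdropper on all links, was formalized by Cyffers and Bellet [2022]. Their analysis of random-walk SGD uses amplification by iteration [Feldman et al., 2018], which needs non-expansive updates. Cyffers et al. [2022] study pairwise privacy in gossip and observe that changing the graph spreads the loss more evenly. Allouah et al. [2024] reach trusted-server accuracy by a different route, adding pairwise cancelling noise generated from shared seeds.

The closest works treat the observer's view as a linear Gaussian mechanism. Bellet et al. [2025] do so through matrix factorization. Koskela and Kulkarni [2025] give a condition under which plain gossip attains the trusted-server rate. They point out that the available adaptive guarantee covers inputs that depend on the data and the released view, and need not cover gradients evaluated at hidden models. We treat such gradients, with no regularity assumption.

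For a single non-convex learner, amplification from hidden states is known on bounded domains [Asoodeh and Diaz, 2023] and with Hölder gradients [Chien and Li, 2025], and it can fail for general losses [Annamalai, 2024]. Our lower bound shares with the last work the idea of designing a loss that carries information through the model.

Our proof uses Gaussian differential privacy [Dong et al., 2022]. Lemma 1 refines the classical fact that Gaussian smoothing makes the Gaussian quantile of a probability Lipschitz [Bakry and Ledoux, 1996]. The balance between branching and attenuation is that of Kesten and Stigum [1966]. Exact averaging on exponential graphs is studied by Ying et al. [2021], and mixing by repeated doubling goes back to Chung et al. [1987].

## 3 Algorithm Development

Throughout, $\ell=\lceil\log_2 n\rceil$, $\kappa=G/\sigma$, and $\log$ is the natural logarithm.

**Network Model.** A *one-peer schedule* is a public sequence $\pi_0,\pi_1,\dots$ of permutations of the nodes, none having a fixed point. In round $k$, node $j$ keeps half of its value and passes half to $\pi_k(j)$. The mixing matrix $P^k$ is doubly stochastic, so the push-sum weights equal one and we omit them. Put $W^{k,s}=P^{k-1}\cdots P^{k-s}$ and $W^{k,0}=I$.

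A schedule is *exact* if $n=2^\ell$ and every $W^{k,\ell}$ has all entries equal to $1/n$. For $n=2^\ell$, the exponential graph $\pi_k(j)=j+2^{k\bmod\ell}\pmod n$ is exact.

**Assumption 1 (Bounded Gradients).** Sample $r$ of node $j$ defines a measurable map $g_j(\cdot;r):\mathbb R^d\to\mathbb R^d$ of norm at most $G$.

Clipped gradients of any model satisfy this assumption.

**Definition 1 (Privacy against a Coalition).** A coalition $A$ of $c\ge1$ nodes sees its own variables and the messages addressed to it. It may send arbitrary vectors to its scheduled recipients. The algorithm is $(\epsilon,\delta)$-DP for node $i\notin A$ against $A$ if the following holds for every strategy of $A$. Whenever two datasets differ in one sample of $i$, the two joint laws $P,P'$ of the coalition's view and all final honest models satisfy

$$P(O)\le e^\epsilon P'(O)+\delta\quad\text{for every event }O.$$

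We call two laws *$(\epsilon,\delta)$-close* if this inequality holds in both directions.

**Rotating the peers.** The exponential graph resets its offset every $\ell$ rounds, so each node keeps reporting to the same $\ell$ peers. We remove the reset. Identify the nodes with the field $\mathbb F_n$, let $\omega$ generate its multiplicative group, and set

$$\pi_k(j)=j+\omega^k.\tag{3}$$

We call (3) the *rotating schedule* in either of two cases:

- $n$ is a prime with primitive root $\omega=2$. This is the directed exponential graph without the reset.
- $n$ is a power of two and $\omega$ is any generator. This schedule is exact, because any $\ell$ consecutive powers of $\omega$ form a basis over $\mathbb F_2$.

In both cases the subset sums of $1,\omega,\dots,\omega^{s-1}$ are distinct whenever $2^s\le n$. Information therefore spreads as quickly as before, while every pair of nodes meets equally often.

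> **Algorithm 1** (PrivSGP on a one-peer schedule; PrivSGP-R under schedule (3))
>
> Start all nodes at $x^0$. For $k=0,\dots,K-1$, node $j$:
> 1. draws $\xi_j^k$ uniformly from $\{1,\dots,J\}$ and $N_j^k\sim\mathcal N(0,\sigma^2I_d)$, independently;
> 2. computes $y_j^k=x_j^k-\gamma\big(g_j(x_j^k;\xi_j^k)+N_j^k\big)$;
> 3. sends $y_j^k$ to $\pi_k(j)$;
> 4. sets $x_j^{k+1}=\frac12\big(y_j^k+y^k_{\pi_k^{-1}(j)}\big)$.

**Omitting the gradient table.** We work with $\sigma\ge G$, where the sampling variance is already dominated by the privacy noise. We therefore do not use variance reduction.

## 4 Theoretical Analysis

### 4.1 Convergence Guarantee

We begin with a standard convergence bound. All utility statements assume that every node follows the protocol. Write $\overline{\mathbb E}$ for the expectation averaged over nodes $j$ and rounds $0\le k<K$.

**Theorem 1 (Convergence Rate).** Run PrivSGP-R under Assumption 1 with $\sigma\ge3\ell G$, where $g_j(\cdot;r)$ is a (sub)gradient of $f_j(\cdot;r)$.

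(a) If each $f_j$ is $L$-smooth, $f(x^0)-\inf f\le\Delta$ and $\gamma\le1/(4nL)$, then

$$\overline{\mathbb E}\|\nabla f(x_j^k)\|^2\le\frac{4\Delta}{\gamma K}+\frac{8\gamma Ld\sigma^2}{n}.$$

(b) If the losses are convex, $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$, and $\sigma\sqrt d\ge nG$, then

$$\overline{\mathbb E}f(x_j^k)-f(x^*)\le\frac{R^2}{2\gamma K}+\frac{7\gamma d\sigma^2}{n}.$$

*Proof.* See Appendix B. ∎

### 4.2 Privacy and Utility Guarantee

Fix $A$ and $i\notin A$. The nodes reached in $s$ hops by the round-$k$ value of $i$ are

$$S_0^k=\{i\},\qquad S^k_{s+1}=S^k_s\cup\pi_{k+s}(S^k_s).$$

Let $h_k$ be the largest $h\le K-1-k$ such that $|S_h^k|=2^h$ and $S_h^k\cap A=\emptyset$. For $h_k$ hops, the value thus spreads along a binary tree of honest nodes. Since $2^{h_k}<n$, we have $h_k\le\ell-1$. Define

$$\vartheta=\frac{(1+8\kappa)^2}{2},\qquad \mathcal E=\sum_{k=0}^{K-1}\vartheta^{h_k},\qquad\Lambda=\log\frac{6K}{\delta}.$$

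The next theorem says that $\mathcal E$ replaces $K$ in the noise calibration.

**Theorem 2 (Privacy Guarantee).** Suppose Assumption 1 holds, $\epsilon,\delta\in(0,1]$ and $\kappa\le1/32$. For every one-peer schedule and every $\gamma>0$, Algorithm 1 is $(\epsilon,\delta)$-DP for $i$ against $A$ provided that

$$\sigma\ge6\Lambda e^{3\kappa\sqrt\Lambda}\,\frac{G\sqrt{\ell\,\mathcal E}}{J\epsilon}.\tag{4}$$

For the rotating schedule with $K\ge n$, condition (4) holds for every coalition of size $c$ and every node outside it if

$$\sigma\ge17\,\ell\Lambda e^{3\kappa\sqrt\Lambda}\Big(\frac cn\Big)^{1/2-12\kappa}\sigma_0.\tag{5}$$

*Proof.* See Appendix A. ∎

**Remark 1.** Without gradients, each hop halves the amplitude of a signal and doubles the number of copies, so its energy is halved. Theorem 2 says that arbitrary bounded gradients multiply the amplitude by at most $1+8G/\sigma$ per hop. Taking $J=1$ gives a guarantee for a node's entire dataset.

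**Corollary 1 (Utility Guarantee).** Let $\epsilon,\delta\in(0,1]$, $K\ge\max\{n,nJ^2\epsilon^2/c\}$ and $\sigma=32\ell\Lambda\sqrt{c/n}\,\sigma_0$. Under Assumption 1, PrivSGP-R is $(\epsilon,\delta)$-DP against every coalition of size $c$. With a suitable step size, it also satisfies the following.

(a) For the losses of Theorem 1(a) and $K\ge n^2J\epsilon\sqrt{\Delta L}/(G\sqrt d)$,

$$\overline{\mathbb E}\|\nabla f(x_j^k)\|^2=\mathcal O\Big(\ell\Lambda\frac{G\sqrt{c\Delta Ld}}{nJ\epsilon}\Big).$$

(b) For the losses of Theorem 1(b) and $K\ge n^3J^2\epsilon^2/d$,

$$\overline{\mathbb E}f(x_j^k)-f(x^*)=\mathcal O\Big(\ell\Lambda\frac{GR\sqrt{cd}}{nJ\epsilon}\Big).$$

*Proof.* The first condition on $K$ gives $\kappa\le1/(32\ell\Lambda)$. Hence $e^{3\kappa\sqrt\Lambda}n^{12\kappa}\le3/2$, and (5) holds. In Theorem 1, take $\gamma^2=n\Delta/(2LdK\sigma^2)$ for (a) and $\gamma^2=nR^2/(14dK\sigma^2)$ for (b). The further conditions on $K$ ensure $\gamma\le1/(4nL)$ and $\sigma\sqrt d\ge nG$, respectively. ∎

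**Remark 2.** For constant $c$, these are up to logarithms the rates of noisy SGD run by a trusted server on all $nJ$ samples (see Bassily et al. [2014] for the convex case). Part (a) gains a factor $\tilde\Omega(\sqrt n)$ over Zhu et al. [2024]. The price is more iterations and a different trust model, in which links between honest nodes are confidential.

### 4.3 Lower Bounds

**Theorem 3 (Necessary Noise).** Let $n=2^\ell\ge64$, $1\le c<n$, $K\ge n$, $\sigma\ge G$, $1/J\le\epsilon\le1$ and $\delta\le\epsilon/100$. Fix an exact schedule and any $\gamma>0$. Suppose Algorithm 1 is $(\epsilon,\delta)$-DP against all protocol-following coalitions of size $c$, in every dimension and for all $C^\infty$, $G$-Lipschitz sample losses. Then

$$\text{(a)}\quad\sigma\ge\frac{\sigma_0}{480\,\ell}\Big(\frac1n\Big)^{1/2-\kappa/70},\qquad\qquad\text{(b)}\quad\sigma\ge\frac{\sigma_0}{23\sqrt\ell}\sqrt{\frac cn}.$$

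If the schedule is the exponential graph, then also

$$\text{(c)}\quad\sigma\ge\frac{\sigma_0}{23\sqrt\ell}.$$

*Proof.* See Appendix C. ∎

**Remark 3.** Fix $\epsilon$ and $\kappa\le1/32$, and let $c=1$. Let $n$ grow through powers of two, with $J\ge n$ and $1/\delta\ge100/\epsilon$ polynomially bounded in $n$. On the rotating schedule, the largest number $K^*$ of iterations that is private for all losses satisfies

$$J^2\,n^{1-24\kappa-o(1)}\le K^*\le J^2\,n^{1-\kappa/35+o(1)}.$$

On the exponential graph it is $\mathcal O(J^2\log n)$. In the range $\sigma\ge G$, pooling up to polylogarithmic factors is thus possible once $\sigma\gtrsim G\log n$, and by (a) it requires $\sigma\gtrsim G\log n/\log\log n$. The test behind (a) reads only the final model of one node.

## 5 Conclusion

With a rotating schedule, the independent noises of stochastic gradient push pool for arbitrary bounded gradients, and the effective size of the pool is $n^{1-\Theta(G/\sigma)}$. The constants in the exponent and the logarithmic factors are not matched. The results are asymptotic in $n$, and we report no experiments. The proof uses the fact that a node's only memory is its model, so it does not cover the gradient table of PrivSGP-VR.

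# Appendix

## A Proof of Main Result

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Write $P\approx_\mu Q$ if

$$P(O)\le\Phi\big(\Phi^{-1}(Q(O))+\mu\big)$$

for every event $O$, and likewise with $P$ and $Q$ exchanged. This is the relation underlying Gaussian differential privacy. We use the following facts. The first four are from Dong et al. [2022], and the last is from Kairouz et al. [2015].

- **(F1)** $\mathcal N(m,s^2I)\approx_{\|m-m'\|/s}\mathcal N(m',s^2I)$.
- **(F2)** The relation $\approx_\mu$ is preserved by post-processing and by mixing with common weights.
- **(F3)** If $P_1\approx_\mu Q_1$ and $P_2\approx_\mu Q_2$, then $P_1\otimes P_2\approx_{\sqrt2\mu}Q_1\otimes Q_2$.
- **(F4)** If $P\approx_\mu Q$, then $P$ and $Q$ are $(\mu t+\mu^2/2,\ \Phi(-t))$-close for every $t\ge0$.
- **(F5)** An adaptive composition of $N$ steps that are $(\epsilon_k,\delta_0)$-close given the past is $\big(\sqrt{2V\log(1/\delta_0)}+V/2,\ (N+1)\delta_0\big)$-close, where $V=\sum_k\epsilon_k^2$.

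### A.1 The Smoothing Inequality

The key lemma says that Gaussian noise turns an additive error into a small increase of a Lipschitz constant.

**Lemma 1 (Smoothing).** Let $(P_y)_{y\in\mathbb R^d}$ be a Markov kernel with $P_y\approx_{\lambda\|y-y'\|+\beta}P_{y'}$ for all $y,y'$, where $\lambda\ge0$ and $\beta>0$. Let $Q_m=\mathbb E\,P_{m+sZ}$, where $s>0$ and $Z\sim\mathcal N(0,I_d)$. Then

$$Q_m\approx_{(\lambda+2\beta/s)\|m-m'\|}Q_{m'}\quad\text{for all }m,m'.$$

*Proof.* Condition on the component of $Z$ orthogonal to $m-m'$ and rescale. By (F2), we may assume $d=s=1$. Put $\nu=\lambda+2\beta$. If $\nu\ge1$, the claim follows from (F1) and (F2), so assume $\nu<1$.

Fix an event $O$ and let $H(y)=\Phi^{-1}(P_y(O))$. If $H$ is infinite somewhere, it is constant and there is nothing to prove. Otherwise

$$|H(y)-H(y')|\le\lambda|y-y'|+\beta.\tag{6}$$

The function $p(m)=Q_m(O)$ is smooth, with $p'(m)=\mathbb E[Z\,\Phi(H(m+Z))]$. We must show that $\Phi^{-1}\circ p$ is $\nu$-Lipschitz. By translation and reflection, it suffices to prove $p'(0)\le\nu\phi(t)$, where $t$ is defined by $p(0)=\Phi(-t)$. With $z_0=\nu t$ and $X=Z-z_0$, this is equivalent to

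$$\mathbb E[X\,\Phi(H(Z))]\le\nu\big(\phi(t)-t\Phi(-t)\big).\tag{7}$$

**Step 1: Reduction to a single jump.** Let $b=\beta/2$ and

$$v=b+\inf_{z\le z_0}\{H(z)+\lambda(z_0-z)\},$$

which is finite by (6). For $z\le z_0$ we have $H(z)\ge v-b+\lambda(z-z_0)$. For $z>z_0$, (6) gives $H(z)\le v+b+\lambda(z-z_0)$. Therefore

$$\mathbb E[X\,\Phi(H(Z))]\le\mathbb E[X\,\Phi(v+\lambda X+b\operatorname{sgn}X)].\tag{8}$$

**Step 2: Replacing the jump by a steeper line.** We claim that

$$\mathbb E[X\,\Phi(v+\lambda X+b\operatorname{sgn}X)]\le\mathbb E[X\,\Phi(v+\nu X)].\tag{9}$$

Pair the values $X=r$ and $X=-r$. The right side minus the left side equals

$$2\phi(z_0)\phi(v)\int_0^\infty\!\!\int_{b+\lambda r}^{\nu r}r\,e^{-(r^2+w^2)/2}\cosh(z_0r+vw)\,dw\,dr,$$

where the inner integral is oriented. Substitute $r=\rho/4$ and $w=\lambda r+b\tau$. Since $\nu=\lambda+4b$, the variable $\tau$ runs from $1$ to $\rho$. Up to a positive constant, the difference is $\int_{\Omega_+}D-\int_{\Omega_-}D$, where

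$$\Omega_+=\{1<\tau<\rho\},\qquad\Omega_-=\{0<\rho<\tau<1\},$$

$$D(\rho,\tau)=\rho\,e^{-(r^2+w^2)/2}\cosh\mathcal L(\rho,\tau),$$

and $\mathcal L$ is a linear form.

Let $o=(3,2)$. The sets $o+\Omega_-$ and $o-\Omega_-$ are disjoint subsets of $\Omega_+$. On both, $2<\rho<4$ and $0<w<\nu r<r<1$. Hence, for $\theta\in\Omega_-$,

$$D(o+\theta)+D(o-\theta)\ge\frac2e\big(\cosh\mathcal L(o+\theta)+\cosh\mathcal L(o-\theta)\big)=\frac4e\cosh\mathcal L(o)\cosh\mathcal L(\theta).$$

This is at least $\cosh\mathcal L(\theta)\ge D(\theta)$. Integrating over $\Omega_-$ proves (9).

**Step 3: The linear case.** Let $Y=v+\nu X$. Gaussian integration by parts gives

$$\mathbb E[X\Phi(Y)]=\nu\,\mathbb E[\phi(Y)-t\Phi(Y)].$$

The function $y\mapsto\phi(y)-t\Phi(y)$ has derivative $-(y+t)\phi(y)$, so it is largest at $y=-t$. Together with (8) and (9), this proves (7). ∎

### A.2 Supporting Lemmas

**Lemma 2 (Decay along a Tree).** On a complete binary tree of depth $h$, give the root the value $m+\gamma N$. Give each other vertex $v$, with parent $u$, the value

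$$y_v=\tfrac12y_u+b_v+\gamma e_v(y_u)+\gamma N_v.$$

Here the $b_v$ are fixed vectors, the $e_v$ are measurable with norm at most $G$, and the noises are independent $\mathcal N(0,\sigma^2I_d)$. Let $Q_m$ be the joint law of the leaves. Then

$$Q_m\approx_{\lambda_h\|m-m'\|}Q_{m'},\qquad\lambda_h=\frac{\vartheta^{h/2}}{\gamma\sigma}.$$

*Proof.* The case $h=0$ is (F1). For $h\ge1$, compare two values $y,y'$ of the root. The mean of each child changes by at most $\frac12\|y-y'\|+2\gamma G$, and the two subtrees are independent given the root. By induction and (F3), the conditional laws of the leaves satisfy $\approx_\mu$ with

$$\mu=\sqrt2\,\lambda_{h-1}\big(\tfrac12\|y-y'\|+2\gamma G\big).$$

Lemma 1 with $s=\gamma\sigma$ gives the constant $\sqrt2\,\lambda_{h-1}(\frac12+4\kappa)=\lambda_h$. ∎

The next lemma is the usual amplification by sampling [Balle et al., 2018].

**Lemma 3 (Sampling).** Suppose $Q_1',Q_1,\dots,Q_J$ are pairwise $(\epsilon_0,\delta_0)$-close. Let $P=\frac1J\sum_rQ_r$, and let $P'$ be the same mixture with $Q_1$ replaced by $Q_1'$. Then $P$ and $P'$ are $(\epsilon_0e^{\epsilon_0}/J,\ \delta_0)$-close.

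*Proof.* Let $q$ be the smallest probability that a component of $P'$ assigns to $O$. Then $q\le P'(O)$, and

$$P(O)-P'(O)=\frac{Q_1(O)-Q_1'(O)}J\le\frac{(e^{\epsilon_0}-1)q+\delta_0}{J}.$$

Now use $e^{\epsilon_0}-1\le\epsilon_0e^{\epsilon_0}$ and symmetry. ∎

**Lemma 4 (Rotating Schedule).** For the rotating schedule with $K\ge n$ and $\kappa\le1/32$,

$$\mathcal E\le8\ell K(c/n)^{1-24\kappa}.$$

*Proof.* Let $s_0=\lfloor\log_2(n/c)\rfloor$ and $s\le s_0$. We have $S_s^k=i+\omega^kB_s$, where $B_s$ is the set of the $2^s$ distinct subset sums of $1,\dots,\omega^{s-1}$.

For $a\in A$, the element $(a-i)\omega^{-k}$ visits each nonzero element of $\mathbb F_n$ once in any $n-1$ consecutive rounds. So $a\in S_s^k$ in exactly $2^s-1$ of these rounds. Counting also the last $s$ rounds, we get

$$\#\{k:h_k<s\}\le c(2^s-1)\Big\lceil\frac K{n-1}\Big\rceil+s\le\frac{3Kc\,2^s}{n}.$$

Moreover $\vartheta<1$, $2^{-s_0}\le2c/n$, and $(2\vartheta)^s\le e^{16\kappa s_0}\le(n/c)^{24\kappa}$. Thus

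$$\mathcal E\le K\vartheta^{s_0}+\sum_{s<s_0}\frac{6Kc}{n}(2\vartheta)^s\le(2+6s_0)K(c/n)^{1-24\kappa}.$$

The claim follows from $s_0\le\ell$. ∎

### A.3 Proof of Theorem 2

**Proof Sketch.** We replace the sample in one residue class of rounds modulo $\ell$ at a time. Each change then has time to spread along its tree, after which we can afford to reveal the state of the whole network (Step 1). We compose over the changes in one class (Step 2) and combine the classes (Step 3).

For $0\le q\le\ell$, let *run $q$* use the new sample in rounds $k$ with $k\bmod\ell<q$, and the old sample in all other rounds. Runs $0$ and $\ell$ are the two runs to be compared.

Let $\Sigma^k$ consist of the honest models $x_j^k$ and the coalition's view before round $k$, including its random coins. In each run, $(\Sigma^k)$ is a Markov chain. It suffices to compare the laws of $\Sigma^K$. Put $\delta_0=\delta/(6K)=e^{-\Lambda}$.

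**Step 1: One block.** Fix $k\equiv q\pmod\ell$ and a value of $\Sigma^k$. Let $h=h_k$ and $k'=\min\{k+\ell,K\}$, so that $k+h<k'$. In rounds $k,\dots,k'-1$, runs $q$ and $q+1$ use the same update rules, except at node $i$ in round $k$.

Condition on all randomness of these rounds other than $\xi_i^k$ and the noises $N_j^{k+s}$ with $j\in S_s^k$ and $0\le s\le h$. A node outside $S_{s+1}^k$ has both of its round-$(k+s)$ inputs outside $S_s^k$, and the whole coalition lies outside $S_h^k$. By induction on $s$, the following are therefore fixed and equal in the two runs:

- the honest values $y_j^{k+s}$ with $j\notin S_s^k$ and $s\le h$;
- everything that the coalition receives or sends before round $k+h$.

For $s<h$ we have $|S_{s+1}^k|=2|S_s^k|$, so each node of $S_{s+1}^k$ has exactly one input in $S_s^k$. Given $\xi_i^k$, the values $y_j^{k+s}$ with $j\in S_s^k$ thus form the tree of Lemma 2, with

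$$m=x_i^k-\gamma g_i(x_i^k;\xi_i^k).$$

Under the conditioning, $\Sigma^{k'}$ is a function of the leaves of this tree, and it is the same function in both runs.

The $J+1$ possible values of $m$ lie within $2\gamma G$ of one another. By Lemma 2, the corresponding laws of the leaves pairwise satisfy $\approx_\mu$ with $\mu=2\kappa\vartheta^{h/2}\le1/16$. By (F4) with $t=\sqrt{2\Lambda}$, they are pairwise $(3\kappa\sqrt\Lambda\,\vartheta^{h/2},\ \delta_0)$-close.

Apply Lemma 3 and average over the conditioned randomness. The two laws of $\Sigma^{k'}$ given $\Sigma^k$ are then $(\epsilon_k,\delta_0)$-close, where

$$\epsilon_k=\frac{3\kappa\sqrt\Lambda\,e^{3\kappa\sqrt\Lambda}}{J}\,\vartheta^{h_k/2}.$$

**Step 2: One residue class.** Let $n_q$ be the number of rounds $k\equiv q$, and let $V_q=\sum_{k\equiv q}\epsilon_k^2$. If $n_q=0$, runs $q$ and $q+1$ coincide. Otherwise they coincide before round $q$, and (F5) shows that their laws of $\Sigma^K$ are

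$$\big(\sqrt{2\Lambda V_q}+V_q/2,\ 2n_q\delta_0\big)\text{-close}.$$

**Step 3: Combining the classes.** Let $V=\sum_qV_q$. Condition (4) says that $\sqrt{\ell\Lambda V}\le\epsilon/2$. By the Cauchy–Schwarz inequality,

$$\sum_q\big(\sqrt{2\Lambda V_q}+V_q/2\big)\le\sqrt{2\ell\Lambda V}+\frac V2\le\frac{\epsilon}{\sqrt2}+\frac{\epsilon^2}8\le\epsilon.$$

Chaining the $\ell$ comparisons gives an additive error of at most $2e^\epsilon K\delta_0\le\delta$. This proves the first claim. The second follows from Lemma 4 and $6\sqrt8\le17$. ∎

## B Proof of Theorem 1

Every entry of $W^{k,s}$ lies within $2^{-s}$ of $1/n$. For prime $n$, this holds because each entry is $2^{-s}$ times the number of integers in $[0,2^s)$ in one residue class. For $n=2^\ell$, the entries are $0$ or $2^{-s}$ when $s\le\ell$, and $1/n$ afterwards.

Hence each row of $W^{k,s}-\frac1n\mathbf 1\mathbf 1^\top$ has absolute sum at most $\min\{2,n2^{-s}\}$ and squared Euclidean norm at most $2^{-s}$. Let $\bar x^k$ be the average model. Unrolling the iteration and bounding the gradient and noise parts separately gives

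$$\big(\mathbb E\|x_j^k-\bar x^k\|^2\big)^{1/2}\le\gamma\big(3\ell G+\sigma\sqrt d\big)\le2\gamma\sigma\sqrt d.\tag{10}$$

Given the past, the average update direction has mean $\frac1n\sum_j\nabla f_j(x_j^k)$ and variance at most $(G^2+d\sigma^2)/n\le2d\sigma^2/n$.

(a) The descent lemma, $\gamma L\le1$ and (10) give

$$\mathbb Ef(\bar x^{k+1})\le\mathbb Ef(\bar x^k)-\frac\gamma2\mathbb E\|\nabla f(\bar x^k)\|^2+2\gamma^3L^2d\sigma^2+\frac{\gamma^2Ld\sigma^2}{n}.$$

Sum over $k$, and use $\|\nabla f(x_j^k)\|^2\le2\|\nabla f(\bar x^k)\|^2+2L^2\|x_j^k-\bar x^k\|^2$. This yields

$$\overline{\mathbb E}\|\nabla f(x_j^k)\|^2\le\frac{4\Delta}{\gamma K}+\frac{4\gamma Ld\sigma^2}n+16\gamma^2L^2d\sigma^2.$$

The claim follows from $\gamma L\le1/(4n)$.

(b) For a subgradient $g$ of $f_j$ at $x_j^k$,

$$\langle g,\bar x^k-x^*\rangle\ge f_j(\bar x^k)-f_j(x^*)-2G\|x_j^k-\bar x^k\|.$$

Expand $\|\bar x^{k+1}-x^*\|^2$, sum over $k$, and use (10) together with the $G$-Lipschitz continuity of $f$. We obtain

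$$\overline{\mathbb E}f(x_j^k)-f(x^*)\le\frac{R^2}{2\gamma K}+\frac\gamma2\Big(G^2+\frac{d\sigma^2}n\Big)+6\gamma G\sigma\sqrt d.$$

The claim follows from $G\le\sigma\sqrt d/n$. ∎

## C Proof of Theorem 3

By translation and rescaling, which preserve Lipschitz constants, we take $x^0=0$ and $\gamma=1$. For an exact schedule, $|S_s^k|=2^s$ for all $s\le\ell$. So $W^{k,s}$ has entries $0$ or $2^{-s}$ for $s\le\ell$, and for every $s$ its rows have squared norm $\max\{2^{-s},1/n\}$.

### C.1 Reduction to a Scalar System

A *scalar system* is Algorithm 1 in dimension one with the update

$$y_j^k=x_j^k+F^k_{j,\xi_j^k}(x_j^k)-N_j^k,$$

where the *pushes* $F^k_{j,r}:\mathbb R\to[-G/2,G/2]$ are smooth and may depend on the round. Put $m=\lceil1/\epsilon\rceil\le J$.

**Lemma 5 (Testing).** Assume the hypotheses of Theorem 3. Consider two scalar systems, labelled $+$ and $-$, that differ only in $m$ samples of node $i$. Their pushes may depend on common auxiliary randomness. If $T$ is a function of the view of at most $c$ other nodes, with standard deviation at most $s_T$ in both systems, then

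$$\mathbb E_+T-\mathbb E_-T\le10s_T.$$

*Proof.* Suppose not. By Chebyshev's inequality, thresholding $T$ midway between its two means gives a test with both errors below $1/25$. Fix the auxiliary randomness so that the two errors sum to less than $0.08$.

We now realize the pushes by losses that do not depend on the round. First multiply all pushes by a smooth, compactly supported cutoff with values in $[0,1]$. If the cutoff equals one on a large enough interval, each run changes with probability at most $0.005$. The pushes now have bounded primitives $\Psi^k_{j,r}$.

Append $d'$ coordinates $v$ to the model. If no gradient acts on them, then

$$v_j^k\sim\mathcal N(0,t_k^2I_{d'}),\qquad t_k^2=\sigma^2\sum_{s=1}^k\max\{2^{-s},1/n\}.$$

The $t_k$ are distinct, so the norm of $v$ serves as a clock. Choose smooth functions $\chi_k:\mathbb R\to[0,1]$ with disjoint compact supports and $\chi_k=1$ near $t_k$. Define

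$$f_j(x,v;r)=-\sum_{k<K}\chi_k\big(\|v\|/\sqrt{d'}\big)\,\Psi^k_{j,r}(x).$$

These losses are $C^\infty$. Their $x$-derivative has absolute value at most $G/2$, and their $v$-gradient is $\mathcal O(1/\sqrt{d'})$. They are therefore $G$-Lipschitz for large $d'$.

For large $d'$, with probability at least $0.995$, every clock value of the gradient-free process lies inside the plateau of the correct $\chi_k$. On this event, by induction on $k$, no gradient acts on $v$ and the first coordinate follows the scalar system. The test thus distinguishes two admissible datasets with both errors below $0.1$.

Since $m\epsilon\le2$ and $m\delta\le0.02$, group privacy gives $0.9\le e^2(0.1+0.02)<0.89$, a contradiction. ∎

### C.2 Proof of Part (a)

We let the honest nodes downstream of $i$ amplify its push.

**Step 1: Construction.** Let $h=\lfloor\ell/2\rfloor$ and $B=\lfloor K/(2\ell)\rfloor-1$. Then $K/(4\ell)\le B\le K/12$. For $0\le b<B$, block $b$ consists of the $2\ell$ rounds starting at $2\ell b$. Put $k_b=2\ell b+\ell$, and draw independent phases $\varphi_b$ uniformly modulo $2\pi$. The pushes are as follows.

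- In round $k_b$, the $m$ distinguished samples of $i$ push $+G/2$ or $-G/2$, according to the system.
- In round $k_b+s$, for $1\le s\le h$, all samples of all nodes in $S_s^{k_b}$ push $\frac G2\sin\big(\varphi_b+\frac{x}{8\sigma}\big)$.
- All other pushes are zero.

Let $M_b$ be the sum of the pushes applied in block $b$. Then $|M_b|\le G2^h\le G\sqrt n$.

**Step 2: Independence of the blocks.** By exactness, the model at a vertex $v$ of the tree $(S_s^{k_b})_{s\le h}$ equals

$$\bar x^{2\ell b}+U_v+R_v.$$

Here $U_v$ is a centered Gaussian of variance at most $2\sigma^2$ that depends only on the noise of the block, and $R_v$ is the effect of the block's pushes. At the root $R_v=0$. If $v$ has parent $u$, and $F_u$ is the push applied at $u$, then

$$R_v=\tfrac12(R_u+F_u).\tag{11}$$

In particular, $|R_v|\le G/2$.

The phase $\psi_b=\varphi_b+\bar x^{2\ell b}/(8\sigma)$, taken in $(-\pi,\pi]$, is uniform and independent of the past and of the block's noise and sampling. The variable $M_b$ depends only on $\psi_b$ and on that noise and sampling. Hence the $M_b$ are independent.

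**Step 3: Amplification.** Let $M(a)$ be the total push of a block when the root pushes $a\in[-G/2,G/2]$. By (11), $M(a)$ is the sum of $R_v+F_v$ over the leaves. Differentiating along each path from the root to a leaf gives

$$M'(a)=2^{-h}\sum_{\text{paths}}\ \prod_{v}\Big(1+\frac\kappa{16}\cos\Big(\psi_b+\frac{U_v+R_v}{8\sigma}\Big)\Big),$$

where each product runs over the $h$ non-root vertices of the path. All factors are positive.

Condition on $|\psi_b|\le\pi/6$, an event of probability $1/6$. Each cosine then has expectation at least

$$\frac{\sqrt3}2-\frac{\sqrt2+1/2}{8}>0.6.$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the logarithm of each factor has conditional expectation at least $\kappa/32$. Jensen's inequality and $h\ge\ell/3$ give

$$\mathbb EM'(a)\ge\tfrac16e^{\kappa h/32}\ge\tfrac16n^{\kappa/70}.$$

A distinguished sample is drawn with probability $m/J\ge1/(J\epsilon)$. Integrating over $a$,

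$$\mathbb E_+M_b-\mathbb E_-M_b\ge\frac{G\,n^{\kappa/70}}{6J\epsilon}.$$

**Step 4: The test.** Let $T=nx_j^K$ for any $j\ne i$. No push occurs in the last $\ell$ rounds. So $T$ equals $\sum_bM_b$ plus a centered Gaussian of variance at most $n^2\sigma^2(1+K/n)\le2nK\sigma^2$. Its standard deviation is therefore at most

$$G\sqrt{nB}+\sigma\sqrt{2nK}\le2\sigma\sqrt{nK}.$$

Lemma 5 now gives

$$\frac K{4\ell}\cdot\frac{G\,n^{\kappa/70}}{6J\epsilon}\le20\sigma\sqrt{nK},$$

which is (a). ∎

### C.3 Proof of Parts (b) and (c)

Let the $m$ distinguished samples of $i$ push $\pm G/2$ in every round, and let all other pushes be zero. Suppose that $i$ sends to the coalition in $B\ge1$ of the rounds divisible by $\ell$. In such a round $k$, the recipient $a=\pi_k(i)$ can compute

$$y_i^k-y_a^k=\sum_{s=0}^{\min\{k,\ell-1\}}\sum_j\big(W^{k,s}_{ij}-W^{k,s}_{aj}\big)\,\eta_j^{k-s},$$

where $\eta_j^k$ is the push minus the noise at node $j$ in round $k$. Older terms cancel by exactness.

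For $s<\ell$ we have $W_{ii}^{k,s}=2^{-s}$. We also have $W_{ai}^{k,s}=0$, because $S_s^{k-s}$ contains $i$ and is disjoint from its image under $\pi_k$. The mean of $y_i^k-y_a^k$ therefore differs between the two systems by at least $G/(J\epsilon)$. Its variance is at most $4\sigma^2+G^2/3\le5\sigma^2$.

The $B$ differences depend on disjoint sets of rounds, so they are independent. Applying Lemma 5 to their sum gives

$$\sigma\ge\frac{G\sqrt B}{23J\epsilon}.$$

At least $K/\ell$ rounds are divisible by $\ell$. Taking the $c$ most frequent recipients in these rounds gives $B\ge cK/(n\ell)$, which proves (b). On the exponential graph the recipient in these rounds is always $i+1$. Then $B\ge K/\ell$, which proves (c). ∎
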